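# A Short Proof of a Convergence Theorem for Class 𝔗 Mappings in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—We give a short proof of the theorem of Witthayarat and Kumam on a viscosity projection scheme in a real Hilbert space. The data are a contraction, a bifunction satisfying the usual conditions (A1)–(A4), and a sequence of class $\mathfrak T$ mappings satisfying condition (Z). Suppose that a common solution exists, the viscosity weights tend to zero and have divergent sum, and the resolvent parameters stay away from zero. Then the iterates converge strongly to a common solution of the equilibrium and fixed point problems. The proof consists of one inequality and one subsequence argument. It needs no preliminary bound on the iterates, no asymptotic regularity and no auxiliary lemma on real sequences. It also repairs the original argument and removes its bounded variation assumption on the weights.**

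***Index Terms*—Class $\mathfrak T$ mapping, condition (Z), equilibrium problem, viscosity projection method.**

## I. Introduction

Let $H$ be a real Hilbert space with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$, and let $C\subset H$ be nonempty, closed and convex. We write $P_K$ for the metric projection onto a nonempty closed convex set $K$, and $\operatorname{Fix}(T)$ for the fixed point set of a mapping $T$. The following notions are used.

- For $x,y\in H$, put $H(x,y)=\{p\in H:\langle p-y,x-y\rangle\le0\}$. This is a closed half-space if $x\ne y$, and the whole space otherwise.
- A mapping $T:H\to H$ belongs to the *class* $\mathfrak T$ of Bauschke and Combettes [1] if $\operatorname{Fix}(T)\subset H(x,Tx)$ for every $x\in H$.
- A mapping $f:H\to H$ is an *$\alpha$-contraction*, where $0\le\alpha<1$, if $\|f(x)-f(y)\|\le\alpha\|x-y\|$ for all $x,y\in H$.
- The *equilibrium problem* for $F:C\times C\to\mathbb R$ has the solution set $EP(F)=\{p\in C:F(p,q)\ge0\ \ \forall q\in C\}$.

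In 1967, Halpern [2] approximated fixed points of a nonexpansive mapping $T$ by averaging each step with a fixed anchor. Moudafi [3] and Xu [4] replaced the anchor by a contraction, which leads to the viscosity method

$$x_{n+1}=\alpha_nf(x_n)+(1-\alpha_n)Tx_n .$$

In 2007, S. Takahashi and W. Takahashi [5] combined this method with an equilibrium problem. Maingé [6] treated quasi-nonexpansive mappings, and Aoyama and Kohsaka [7] treated sequences of them.

In 2013, Dong and He [8] studied the viscosity projection method

$$x_{n+1}=\alpha_nP_{H(x_n,S_nx_n)}f(x_n)+(1-\alpha_n)S_nx_n$$

for relaxations $S_n$ of class $\mathfrak T$ mappings. In the same year, Witthayarat and Kumam [9] added an equilibrium step:

$$\begin{cases}u_n\in C,\quad F(u_n,q)+\dfrac1{r_n}\langle q-u_n,u_n-x_n\rangle\ge0\quad\forall q\in C,\\[2mm] x_{n+1}=\alpha_nP_{H(x_n,S_nu_n)}f(x_n)+(1-\alpha_n)S_nu_n .\end{cases}\tag{1}$$

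Their Theorem III.2 asserts strong convergence of (1) under the hypotheses of Theorem III.2 below and the further condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$.

The only earlier proof of this theorem known to us is the one in [9], and it has gaps. It uses nonexpansiveness of $S_n$ and $r_n-r_{n-1}\to0$, neither of which is assumed. It also uses that every common solution lies in $H(x_n,S_nu_n)$. The corresponding inclusion holds in [8] and in the outer approximation method of [10], but it can fail for (1), as Section IV shows.

Recently, Sulaver [11] analysed the scheme without the projection, for a single strongly quasi-nonexpansive mapping and possibly vanishing $r_n$. This is the shortest argument we know for a related result. It bounds the iterates by induction, derives a descent inequality, and applies a lemma on real sequences whose hypothesis relies on that bound.

We prove the full theorem for (1) using two observations. First, the projection increases the squared distance to a solution by at most half of the decrease guaranteed by the other two operations. Thus the half-space need not contain the solution. Second, the iterates need not be bounded in advance: they are automatically bounded along the indices where the desired contraction estimate fails, and only those indices need attention.

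The remaining ingredients are known. Our viscosity estimate is the standard one, as in [11, Lemma 2.1]. The residual is compared with $\alpha_n$ as in [11, Lemma 2.2], and the final product estimate is the usual one behind Xu's lemma [12]. Filling out a subsequence in order to apply condition (Z) is a device found in [13, Lemma 3.6]. All of these steps are carried out below.

## II. Preliminaries

**Definition II.1.** Mappings $S_n:H\to H$ with a common fixed point satisfy *condition (Z)* if, whenever $\{p_n\}$ is bounded and $\|p_n-S_np_n\|\to0$, every weak cluster point of $\{p_n\}$ lies in $\bigcap_{n\ge1}\operatorname{Fix}(S_n)$.

The bifunction $F:C\times C\to\mathbb R$ is subject to the following conditions, for all $p,q,w\in C$:

(A1) $F(p,p)=0$;

(A2) $F(p,q)+F(q,p)\le0$;

(A3) $\limsup_{t\downarrow0}F(tw+(1-t)p,q)\le F(p,q)$;

(A4) $F(p,\cdot)$ is convex and lower semicontinuous.

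Under these conditions, the first line of (1) has exactly one solution $u_n$ for each $x_n\in H$ and $r_n>0$ [14], [15]. This makes the scheme well defined. The convergence proof does not use this fact, since it applies to any sequences satisfying (1).

The next lemma is classical. Its first identity is from [1], and its second is Minty's argument.

**Lemma II.2.** *If $S\in\mathfrak T$ and $F$ satisfies (A1)–(A4), then*

$$\operatorname{Fix}(S)=\bigcap_{x\in H}H(x,Sx),\qquad EP(F)=\bigcap_{q\in C}\{p\in C:F(q,p)\le0\}.$$

*In particular, both sets are closed and convex.*

*Proof:* The inclusions "$\subset$" follow from the definition of $\mathfrak T$ and from (A2). Conversely, $p\in H(p,Sp)$ means $\|p-Sp\|^2\le0$. If $p\in C$ and $F(\cdot,p)\le0$ on $C$, take $q\in C$ and put $q_t=tq+(1-t)p$ for $0<t<1$. Then

$$0=F(q_t,q_t)\le tF(q_t,q)+(1-t)F(q_t,p)\le tF(q_t,q),$$

so $F(p,q)\ge0$ by (A3). The sets being intersected are closed and convex, by (A4) in the second case. ∎

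## III. Main result

We first compare one step of (1) with the same step taken without the projection.

**Lemma III.1.** *Let $a,x,y,z\in H$ with $\|y-z\|\le\|x-z\|$, and let $t\in[0,1]$. Put*

$$v=ta+(1-t)y,\qquad x^+=tP_{H(x,y)}a+(1-t)y .$$

*Then $\|x^+-z\|^2\le\|v-z\|^2+\frac14\|x-y\|^2$.*

*Proof:* If $a\in H(x,y)$, then $x^+=v$. Otherwise the projection moves $a$ in the direction $-d$, where $d=x-y$, onto the hyperplane through $y$ orthogonal to $d$. Hence $v=x^++\mu d$ for some $\mu\ge0$, and $\langle x^+-y,d\rangle=0$. Squaring the hypothesis gives $2\langle y-z,d\rangle\ge-\|d\|^2$. Therefore

$$\|v-z\|^2-\|x^+-z\|^2=2\mu\langle y-z,d\rangle+\mu^2\|d\|^2\ge(\mu^2-\mu)\|d\|^2\ge-\tfrac14\|d\|^2 .\qquad∎$$

**Theorem III.2.** *Let $F:C\times C\to\mathbb R$ satisfy (A1)–(A4), and let $\{S_n\}\subset\mathfrak T$ satisfy condition (Z). Assume that*

$$\mathfrak F:=\bigcap_{n\ge1}\operatorname{Fix}(S_n)\cap EP(F)\ne\emptyset .$$

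*Let $f:H\to H$ be an $\alpha$-contraction, and let $\{\alpha_n\}\subset[0,1]$ and $\{r_n\}\subset(0,\infty)$ satisfy*

1. *$\alpha_n\to0$ and $\sum_{n=1}^\infty\alpha_n=\infty$;*
2. *$\liminf_{n\to\infty}r_n>0$.*

*Then, for every $x_1\in H$, the sequence $\{x_n\}$ given by (1) converges strongly to the unique point $z$ with $z=P_{\mathfrak F}f(z)$.*

*Proof:* By Lemma II.2, $\mathfrak F$ is closed and convex, so the contraction $P_{\mathfrak F}f$ has a unique fixed point $z$. The vector $g=f(z)-z$ satisfies $\langle g,w-z\rangle\le0$ for all $w\in\mathfrak F$. Put $c=(1-\alpha^2)/2$ and

$$y_n=S_nu_n,\qquad v_n=\alpha_nf(x_n)+(1-\alpha_n)y_n,$$

$$s_n=\|x_n-z\|^2,\qquad D_n=\|x_n-u_n\|^2+\|u_n-y_n\|^2 .$$

We consider only indices so large that $\alpha_n\le\frac14$.

**Step 1. A one-step inequality.** By (1) and (A2),

$$r_nF(q,u_n)\le\langle q-u_n,u_n-x_n\rangle\qquad\forall q\in C.\tag{2}$$

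Taking $q=z\in EP(F)$ gives $\langle x_n-u_n,u_n-z\rangle\ge0$. Since $S_n\in\mathfrak T$, we also have $\langle u_n-y_n,y_n-z\rangle\ge0$. Expanding $\|x_n-z\|^2$ and then $\|u_n-z\|^2$, we get $\|y_n-z\|^2\le s_n-D_n$.

Now $v_n-z-\alpha_ng=\alpha_n(f(x_n)-f(z))+(1-\alpha_n)(y_n-z)$. Convexity of $\|\cdot\|^2$ therefore gives

$$\|v_n-z-\alpha_ng\|^2\le\alpha_n\alpha^2s_n+(1-\alpha_n)(s_n-D_n)\le(1-2c\alpha_n)s_n-\tfrac34D_n.\tag{3}$$

The left side is at least $\|v_n-z\|^2-2\alpha_n\langle g,v_n-z\rangle$. Moreover, Lemma III.1 and $\|x_n-y_n\|^2\le2D_n$ give $s_{n+1}\le\|v_n-z\|^2+\frac12D_n$. Hence

$$s_{n+1}\le(1-2c\alpha_n)s_n-\tfrac14D_n+2\alpha_n\langle g,v_n-z\rangle.\tag{4}$$

**Step 2. Contraction.** Fix $\varepsilon>0$. We claim that, for all sufficiently large $n$,

$$s_{n+1}-\varepsilon\le(1-c\alpha_n)(s_n-\varepsilon).\tag{5}$$

Suppose that (5) fails on an infinite set $J$. For $n\in J$, inequality (4) gives

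$$c\alpha_n(s_n+\varepsilon)+\tfrac14D_n<2\alpha_n\langle g,v_n-z\rangle .$$

Thus $\alpha_n>0$. Dividing by $\alpha_n$, and using $\|v_n-z\|\le\sqrt{s_n}+\|g\|$ from (3), we obtain

$$c(s_n+\varepsilon)+\frac{D_n}{4\alpha_n}<2\langle g,v_n-z\rangle\le2\|g\|\big(\sqrt{s_n}+\|g\|\big).\tag{6}$$

The left side is at least $cs_n$, while the right side grows at most like $\sqrt{s_n}$. So $s_n$ is bounded on $J$, and then (6) shows that $D_n\to0$ along $J$. Consequently $x_n,u_n,y_n,f(x_n)$ are bounded on $J$, and the differences $x_n-u_n$, $u_n-y_n$ and $v_n-y_n=\alpha_n(f(x_n)-y_n)$ tend to zero along $J$. After shrinking $J$, we may assume that $u_n$, and hence $v_n$, converges weakly along $J$ to some $w\in C$.

Each $F(q,\cdot)$ is weakly lower semicontinuous by (A4). So (2) and $\liminf r_n>0$ give $F(q,w)\le0$ for all $q\in C$, and $w\in EP(F)$ by Lemma II.2. Condition (Z), applied to the sequence equal to $u_n$ on $J$ and to $z$ off $J$, gives $w\in\bigcap_n\operatorname{Fix}(S_n)$. Thus $w\in\mathfrak F$, and passing to the limit in (6) yields

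$$0<c\varepsilon\le2\langle g,w-z\rangle\le0 .$$

This contradiction proves (5).

**Step 3. Convergence.** Let (5) hold for all $n\ge N$. The factors $1-c\alpha_n$ are positive and $\sum\alpha_n=\infty$, so

$$s_{n+1}-\varepsilon\le(s_N-\varepsilon)\prod_{k=N}^{n}(1-c\alpha_k)\longrightarrow0 .$$

Hence $\limsup s_n\le\varepsilon$. Since $\varepsilon>0$ was arbitrary, $x_n\to z$. ∎

Theorem III.2 contains the theorem of [9]: an iteration started at $x_0\in C$ simply supplies a point $x_1\in H$. For a single mapping, it takes the following form.

**Corollary III.3.** *Let $F$, $f$, $\{\alpha_n\}$ and $\{r_n\}$ be as in Theorem III.2. Let $S\in\mathfrak T$ satisfy $\mathfrak F:=\operatorname{Fix}(S)\cap EP(F)\ne\emptyset$. Assume that $I-S$ is demiclosed at zero, that is, $p_n\rightharpoonup p$ and $p_n-Sp_n\to0$ imply $Sp=p$. Then the sequence (1) with $S_n=S$ converges strongly to $z=P_{\mathfrak F}f(z)$.*

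*Proof:* Demiclosedness gives condition (Z) for the constant sequence $S_n=S$. ∎

## IV. Numerical test

The following exact computation shows that the projection in (1) can move the iterate away from the solution.

**Example.** Let $H=C=\mathbb R^2$ and $F\big((\xi_1,\xi_2),(\eta_1,\eta_2)\big)=\frac12(\eta_2^2-\xi_2^2)$. Let every $S_n$ be the orthogonal projection onto the line $\xi_1=\xi_2$. Take $f\equiv0$, $r_n=1$ and $\alpha_n=1/(n+3)$. All the hypotheses of [9] hold, and $\mathfrak F=\{0\}$, so $z=0$. Starting from $x_1=(3,-2)$, we find:

| $u_1$ | $y_1$ | $P_{H(x_1,y_1)}f(x_1)$ | $v_1$ | $x_2$ |
|---|---|---|---|---|
| $(3,-1)$ | $(1,1)$ | $\frac1{13}(-2,3)$ | $\frac34(1,1)$ | $\frac1{52}(37,42)$ |

Here $\langle z-y_1,x_1-y_1\rangle=1>0$, so $z\notin H(x_1,S_1u_1)$. This contradicts the inclusion used in Step 1 of the proof in [9]. Moreover,

$$\|x_2-z\|^2=\tfrac{241}{208}>\tfrac{234}{208}=\|v_1-z\|^2 .$$

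Thus the error term in Lemma III.1 cannot be omitted, even for points produced by (1).

## V. Conclusion

The theorem of Witthayarat and Kumam is true as stated, and it remains true without the condition $\sum|\alpha_{n+1}-\alpha_n|<\infty$. Lemma III.1 reduces the projected step to an ordinary viscosity step with a controlled error. The single estimate (6) then supplies both boundedness and vanishing residuals, at exactly the indices where they are needed.
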